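# Estimating the direction in the promotion time cure model without choosing a link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the promotion time cure model in which the covariates act through one linear combination and an unknown link. The link is only assumed to be measurable, bounded and nonconstant in a quantified sense. Censoring may depend on the covariates, and follow-up extends to a cure threshold. Suppose that, on a given ball, the covariate density times the conditional survival function of the censoring time is bounded below and Hölder of order $s$. We show that the minimax exponent for estimating the direction is $\min(2s,1/2)$, in every fixed dimension $d\ge2$. For $s>1/4$, a single estimator attains the rate $n^{-1/2}$ for all such links, with no logarithmic loss. For $s<1/4$, no estimator attains this rate uniformly, even if the covariate distribution and the baseline distribution are known.

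## 1 Introduction

Cure models describe survival data in which some subjects never experience the event. Portier, Van Keilegom and El Ghouch (2018) extend the promotion time model of Yakovlev and Tsodikov (1996) to survival functions of the form $\exp\{-g(\gamma,x)\theta F(t)\}$. Here $F$ is an unknown distribution function and $g$ is chosen by the analyst. When $g$ is smooth and correctly specified, they estimate $\gamma$ at the rate $n^{-1/2}$. See also Beyhum et al. (2022).

The choice of $g$ is the delicate part. In their breast cancer application, sixteen links of a linear index are compared by likelihood, and the best one is built on $\sin(u^4)$. This raises the question of how much must be known about the link in order to learn the effect of the covariates. We therefore take the directional model of their Example 2 and leave its link unspecified:
$$
\mathcal P=\big\{(t,x)\mapsto \exp\{-\eta(\gamma^Tx)F(t)\}\ :\ |\gamma|=1,\ \eta\ge0\text{ measurable},\ F\text{ a continuous distribution function}\big\}.
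$$
The factor $\theta$ is absorbed in $\eta$. The parameter of interest is the line spanned by $\gamma$.

The root-$n$ results for single-index models that we know of rely on one of three kinds of structure.

- *A smooth link.* See Ichimura (1993), Härdle, Hall and Ichimura (1993) and Hristache, Juditsky and Spokoiny (2001). For proportional hazards, see Huang and Liu (2006).
- *A monotone link*, together with further regularity. See Sherman (1993) and, under censoring, Khan and Tamer (2007). Monotone links in mixture cure models are studied by Musta and Yuen (2022).
- *A special design.* Li and Duan (1989) and Li (1991) need linear conditional means of the covariates. Average derivative estimators (Härdle and Stoker, 1989; Powell, Stock and Stoker, 1989) need a covariate density whose smoothness grows with the dimension.

The aim of this paper is to find out what is possible without any of these. Some regularity must remain, because an oscillation of the link can be confounded with an oscillation of the covariate density or of the censoring law. Let $s$ be the Hölder exponent of the product of this density and the conditional survival function of the censoring time. Under assumptions (H1)–(H4) of Section 3, our contributions are as follows.

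(i) If $s>1/4$, the direction can be estimated at the rate $n^{-1/2}$, uniformly over bounded measurable links that satisfy a nonconstancy condition. The threshold does not depend on the dimension.

(ii) If $s\le1/4$, every rate $n^{-2\sigma}$ with $\sigma<s$ can be attained, and no estimator improves on $n^{-2s}$. The lower bound can be caused by the censoring alone or by the design alone.

Here is the idea behind the exponent. An oscillation of the link with amplitude $A$ and wavelength $h$ creates a bias of order $Ah^s$. The oscillation can be detected once $A\gg n^{-1/2}h^{-1/4}$, and its orientation then reveals the direction. So only undetectable oscillations do harm, and
$$
\max_{0<h\le1}\ h^s\min\big(1,\,n^{-1/2}h^{-1/4}\big)=n^{-\min(2s,1/2)}.
$$
For comparison, the bilinear functionals of Robins et al. (2009) require, in dimension one, that two Hölder exponents sum to at least $1/2$. With a link of exponent zero, this would suggest the threshold $s=1/2$. Using the roughness of the link as information halves it.

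Section 2 constructs the estimator and Section 3 states the results. The proofs are in the Appendix.

## 2 Data, model and estimator

### 2.1 Framework

We observe independent copies of $(Y,\delta,X)$, where $Y=\min(T,C)$, $\delta=1\{T\le C\}$ and $X\in\mathbb R^d$ with $d\ge2$. The censoring time $C$ is finite and nonnegative. Cured subjects have $T=\infty$. The true parameters are $(\gamma_0,\eta,F)$, and $F(\tau)=1$ for some finite threshold $\tau$ that need not be known. Write
$$
S_t(u)=e^{-\eta(u)F(t)},\qquad p(u)=S_\tau(u)=e^{-\eta(u)} .
$$
Thus $p(\gamma_0^Tx)$ is the cure probability. With $f$ the density of $X$, put
$$
w_t(x)=f(x)\,P(C\ge t\mid X=x).
$$
The loss is $\operatorname{dist}(\gamma,\gamma')=\{1-(\gamma^T\gamma')^2\}^{1/2}$, the sine of the angle between the two lines.

### 2.2 The estimator

Fix $0<\sigma\le1/4$ and $\sigma<s\le1/2$. If the Hölder exponent exceeds $1/2$, use $s=1/2$. Split the sample into three equal parts. In this subsection and in the proof of Theorem 1, $n$ is the size of one part and is taken large. Set
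$$
r=n^{-2\sigma},\qquad \rho=n^{-(s-\sigma)/20},\qquad \ell=\frac{n^{-1/2}}{\rho},\qquad h_*=\frac1{n\rho^2}.
$$
Let $\Gamma$ be an $n^{-10}$-net of the unit sphere, with cardinality polynomial in $n$. We compare every pair $\{\gamma,\gamma'\}\subset\Gamma$ for which $\epsilon=\operatorname{dist}(\gamma,\gamma')\ge n^{-1/2}$. For each pair, signs are fixed so that $\gamma^T\gamma'\ge0$.

Let $\Pi$ be the plane spanned by the pair, and let $\xi$ denote the projection of $x$ on $\Pi$. A subject *belongs to* a set $A\subset\Pi$ if $\xi\in A$ and $|X-\xi|\le1$. From one part of the sample we compute two statistics:

- $\widehat K_A(t)$, the Kaplan–Meier estimator among the subjects belonging to $A$;
- $\widehat H_A(t)$, the number of those subjects with $Y\ge t$, divided by $n|A|$, where $|A|$ is the area of $A$.

**First comparison: along which direction do the data oscillate?** Use the coordinates $u=\gamma^T\xi$ and $u'=\gamma'^T\xi$. Let $b$ be the largest power of two not exceeding $\rho\epsilon$. The *blocks* are the intervals $I_k=[kb,(k+2)b)$, $k\in\mathbb Z$, that are contained in $[-2,2)$.

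Fix a parity of $k$, so that the blocks are disjoint. Below, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure on their union. Let $\bar E$ average a function over each block. For a power of two $h\le b$, let $E_h$ average it over each dyadic interval of length $h$.

To a dyadic interval $J\subset I_k$ of length $h$, attach the *strip*
$$
A=\{\xi:\ u\in J,\ u'\in I_k\},\qquad |A|=2hb/\epsilon\in(h\rho,\,2h\rho].
$$
Let $\widehat K_h$ and $\widehat H_h$ be the step functions equal to $\widehat K_A(t)$ and $\widehat H_A(t)$ on $J$. Define
$$
\widehat D=\begin{cases}(1-\bar E)\widehat K_h,& h_*\le h\le b,\\ (1-E_{2h})\widehat H_h,& n^{-2}\le h<h_* .\end{cases}
$$
Let $\widehat D^{(1)}$ and $\widehat D^{(2)}$ be computed from the first two parts of the sample. Let $\mathcal T$ be the set of uncensored times in the third part. The score of $\gamma$ is
$$
\widehat V(\gamma)=\max\ h^{\sigma}\,\big\langle \widehat D^{(1)},\widehat D^{(2)}\big\rangle_+^{1/2},
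$$
where the maximum is over $t\in\mathcal T$, both parities and all powers of two $h\in[n^{-2},b]$. An empty maximum is zero. Define $\widehat V(\gamma')$ by exchanging $u$ and $u'$.

If either score exceeds $r/\rho^2$, the direction with the larger score wins. Otherwise we use the second comparison.

**Second comparison: across which direction is the cure probability flat?** Partition $\Pi$ into squares of side $\ell$, with a vertex at the origin and one axis along a member of the pair. On each square $A$, let $\widehat p$ be the final value of $\widehat K_A$, computed from the first part of the sample. Let $\chi(\xi)=(1-|\xi|^2)_+^3$, and let $v\in\Pi$ be a unit vector orthogonal to $\gamma$. Put
$$
\widehat Z(\gamma)=\max_{k=0,\dots,n}\ (1+k)^{-4}\left|\int_\Pi \widehat p(\xi)\,\partial_v\big\{\chi(\xi)e^{ik\gamma'^T\xi}\big\}\,d\xi\right| .
$$
Define $\widehat Z(\gamma')$ symmetrically. The direction with the smaller value wins. In both comparisons, ties are broken by a fixed rule.

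**Selection.** The estimator $\widehat\gamma$ is a member of $\Gamma$ that minimizes the largest distance to a direction that beats it. It depends on $s$ and $\sigma$, but on no other feature of the distribution.

### 2.3 Relation to other estimators

Several ingredients are borrowed. Selection by pairwise tests follows Le Cam and Birgé; see Birgé (2006). Local Kaplan–Meier estimators go back to Beran (1981). The second comparison uses the integration by parts that underlies average derivative estimation. The first estimates quadratic functionals, as in Bickel and Ritov (1988), and scans over scales, as in Spokoiny (1996). Portier, Van Keilegom and El Ghouch (2018) point out that cured subjects keep the risk set from emptying. We use this in every cell in which a Kaplan–Meier estimator is computed.

The new step is the way the two comparisons fit together. If the first one decides, it decides correctly. If it abstains, the link is regular enough at the relevant scales for the second to have negligible bias. Both take place in a plane, which is why $d$ does not enter the exponent.

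## 3 Asymptotics

### 3.1 Rate of convergence of $\widehat\gamma$

For $0<s\le1$ and $L\ge1$, let $\mathcal M(s,L)$ be the set of distributions that follow model $\mathcal P$ and satisfy the following assumptions.

**(H1)** $T$ and $C$ are independent given $X$. The function $F$ is continuous, with $F(0)=0$ and $F(\tau)=1$.

**(H2)** The link is measurable, and $0\le\eta\le L$ on $[-4,4]$.

**(H3)** On the ball $B=\{|x|\le4\}$, $X$ has a density $f$. For all $t\in[0,\tau]$ and $x,y\in B$,
$$
1/L\le w_t(x)\le L,\qquad |w_t(x)-w_t(y)|\le L|x-y|^s .
$$

**(H4)** With $\bar p=\frac12\int_{-1}^1p$, we have $\max_{|y|\le1}\big|\int_{-1}^y(p-\bar p)\big|\ge1/L$.

Nothing is assumed about the design outside $B$. Any other given ball can be used after translating and rescaling the covariates.

**Theorem 1.** *Let $0<\sigma\le1/4$ and $\sigma<s\le1$. There is a constant $c=c(d,s,\sigma,L)$ such that, for every $M\ge1$,*
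$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal M(s,L)}P\big\{\operatorname{dist}(\widehat\gamma,\gamma_0)>Mn^{-2\sigma}\big\}\le \frac cM .
$$
*In particular, if $s>1/4$, the choice $\sigma=1/4$ gives the rate $n^{-1/2}$.*

**Example 1 (links).** Every bounded measurable link that is not almost everywhere constant on $(-1,1)$ satisfies (H2) and (H4) for some $L$. This includes $\theta\exp\{\sin(u^4)\}$, step functions, nowhere differentiable functions, and one plus the indicator of a Cantor subset of $(-1,1)$ of positive measure.

**Example 2 (design and censoring).** Suppose that $f$ is positive and Lipschitz on $B$. Then (H3) holds with $s=1$ if $C$ is independent of $X$ and $P(C\ge\tau)>0$. It also holds if $C$ follows a Cox model whose cumulative hazard is finite at $\tau$.

### 3.2 Lower bound

**Theorem 2.** *Let $0<s\le1$. There are constants $L_0(d)$ and $c=c(d,s)>0$ such that, for $L\ge L_0(d)$,*
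$$
\liminf_{n\to\infty}\ \inf_{\widetilde\gamma}\ \sup_{P\in\mathcal M(s,L)}P\big\{\operatorname{dist}(\widetilde\gamma,\gamma_0)\ge c\,n^{-\min(2s,1/2)}\big\}\ge\frac25,
$$
*where the infimum is over all estimators. The bound already holds in each of the following submodels, with $F$ known:*

*(a) $X$ is uniform on $B$, and only the direction, the link and the censoring law vary;*

*(b) there is no censoring before $\tau$, and only the direction, the link and $f$ vary.*

### 3.3 The threshold

The two theorems give the following.

**Corollary 3.** *For $L\ge L_0(d)$, the minimax exponent for $\gamma_0$ over $\mathcal M(s,L)$ is $\min(2s,1/2)$. Uniform root-$n$ estimation is possible if $s>1/4$ and impossible if $s<1/4$.*

These results have three limits. For $s\le1/4$ the bounds match only up to an arbitrarily small power of $n$, so root-$n$ estimation at $s=1/4$ is left open. We obtain neither a limit law nor an efficiency statement. Finally, the estimator is designed to establish the rate: it searches a large net, and we make no claim about its numerical performance.

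## Appendix

Section A proves the theorems, using statements (B.1)–(B.4), which are proved in Section B. Section C contains three lemmas.

The constants in $\lesssim$ and $O(\cdot)$ depend only on $(d,s,\sigma,L)$, and all $o(\cdot)$ terms are uniform over the model. A bound holds *with high probability* if, for every fixed $q$, it holds with probability at least $1-n^{-q}$ for large $n$, with a constant that may depend on $q$. Polynomially many such bounds hold simultaneously with high probability.

## A Proofs of the theorems

### A.1 Proof of Theorem 1

Enlarging $L$ if necessary, assume $s\le1/2$. Let $\gamma\in\Gamma$ be within $n^{-10}$ of $\gamma_0$, and consider all compared pairs that contain $\gamma$. If a pair uses the representative $-\gamma$, replace $(\gamma,\gamma_0,\eta)$ by $(-\gamma,-\gamma_0,\eta(-\,\cdot))$ for that pair. The assumptions are invariant under this change.

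Write $1_A$ for the indicator that a subject belongs to $A$. The population versions of the two statistics are
$$
H_A(t)=\frac{E[1_A1\{Y\ge t\}]}{|A|},\qquad K_A(t)=\exp\Big(-\int_0^t\lambda_A\,dF\Big),
$$
where
$$
\lambda_A(t)=\frac{E[1_A1\{Y\ge t\}\,\eta(\gamma_0^TX)]}{E[1_A1\{Y\ge t\}]} .
$$
Only the squares that meet the unit disc are used. For large $n$, these squares and all the strips lie in $\{|\xi|\le3\}$, so their subjects have $X\in B$.

Let $D$ be the population version of $\widehat D$. Let $V=\max h^\sigma\|D\|$, with the same index set as in $\widehat V$. Let $K(\xi)=K_A(\tau)$ on each square $A$.

We measure the roughness of a bounded function $g$, and of the link, by
$$
[g]=\max_{\text{parity}}\ \sup_{h\le b}\ h^\sigma\|(E_h-\bar E)g\|,\qquad a=\sup_{t\le\tau}\,[S_t].
$$
The supremum includes arbitrarily small powers of two $h$. The functional $[\,\cdot\,]$ is a seminorm, and $[g]\lesssim\|g\|_\infty$. It depends on the pair through $b$.

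The second comparison uses test functions of the form
$$
\psi(\xi)=(1+k)^{-2}\,\partial_v\big\{\chi(\xi)e^{ik\theta^T\xi}\big\},\tag{1}
$$
with unit vectors $v,\theta\in\Pi$. They are bounded and Lipschitz, uniformly in $k$.

Section B shows that the following statements hold with high probability, simultaneously for all pairs containing $\gamma$ and all test functions used. First, for both members of the pair,
$$
|\widehat V-V|\lesssim r\rho^{-1}\log n .\tag{B.1}
$$
Second,
$$
a\lesssim V(\gamma)+r,\qquad V(\gamma')\lesssim\rho^{s/2}a+r .\tag{B.2}
$$
Third,
$$
\Big|\int\{K(\xi)-p(\gamma^T\xi)\}\,\psi(\xi)\,d\xi\Big|\lesssim\rho^5a+n^{-1}.\tag{B.3}
$$
Fourth, there is a random variable $W_n\ge0$, not depending on the pair, with $EW_n\lesssim1$ and
$$
(1+k)^{-2}\Big|\int(\widehat p-K)\psi\Big|\lesssim
\begin{cases}n^{-1/2}\log n&\text{for every pair},\\ n^{-1/2}(1+W_n)&\text{if }\epsilon\le(n\rho)^{-1/2}.\end{cases}\tag{B.4}
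$$

*The first comparison makes no error.* By (B.1) and (B.2),
$$
\widehat V(\gamma')\le O(\rho^{s/2})\,\widehat V(\gamma)+o(r/\rho^2).
$$
If $\widehat V(\gamma')\ge\widehat V(\gamma)$, both scores are therefore $o(r/\rho^2)$. So $\gamma$ wins whenever the first comparison decides.

*The second comparison makes no error for distant pairs.* Suppose that the first comparison abstains. Then $a\lesssim r/\rho^2$ by (B.1) and (B.2), so the right side of (B.3) is $o(r)$.

Consider the two scores with $\widehat p(\xi)$ replaced by $p(\gamma^T\xi)$. The score of $\gamma$ is zero, because this function is constant in the direction orthogonal to $\gamma$. A unit vector of $\Pi$ orthogonal to $\gamma'$ has component $\pm\epsilon$ along $\gamma$. Hence the score of $\gamma'$ is
$$
\epsilon\max_{0\le k\le n}(1+k)^{-4}\Big|\int p(u)\,\{\bar\chi(u)e^{iku}\}'\,du\Big|,\qquad \bar\chi(u)=\int\chi(u,z)\,dz .
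$$
By Lemma C.3, this is at least $\kappa\epsilon$ for large $n$, with $\kappa=\kappa(L)>0$.

Now let $\epsilon\ge Mr$. If $\epsilon>(n\rho)^{-1/2}$, the errors in (B.3) and (B.4) are $o(\epsilon)$, and $\gamma$ wins. Otherwise they sum to $O\{n^{-1/2}(1+W_n)\}+o(r)$. Since $r\ge n^{-1/2}$, the direction $\gamma$ again wins provided that $1+W_n\le c_0M$, for a small constant $c_0$. By Markov's inequality this condition fails with probability $O(1/M)$.

*Conclusion.* With probability $1-O(1/M)-o(1)$, the direction $\gamma$ beats every member of $\Gamma$ at distance $Mr$ or more. By the selection rule, no direction at distance $Mr$ or more from $\widehat\gamma$ then beats $\widehat\gamma$. Hence $\operatorname{dist}(\widehat\gamma,\gamma)<Mr$. Adding the distance $n^{-10}$ and accounting for the split changes only the constant. ∎

### A.2 Proof of Theorem 2

Throughout, $F$ is uniform on $[1,2]$, $\tau=2$, and $f_0$ is the uniform density on $B$. We use two directions with $\gamma^T\gamma'\ge0$ and $\operatorname{dist}(\gamma,\gamma')=\epsilon$.

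*The bound $n^{-1/2}$.* Take $f=f_0$, $C=3$ and $\eta(u)=3/2+u/8$ on $[-4,4]$. The Kullback–Leibler divergence between the laws of one observation under $\gamma$ and $\gamma'$ is $O(\epsilon^2)$. For $\epsilon$ a small multiple of $n^{-1/2}$, the two sample laws are within $1/10$ in total variation. An estimator cannot be within distance less than $\epsilon/2$ of both directions, so one of its two error probabilities is at least $9/20$. These laws belong to both submodels.

*The bound $n^{-2s}$.* We correlate the link with a nuisance function at a scale that the sample cannot resolve. Related devices appear in Robins et al. (2009) and Shah and Peters (2020).

Let $h=c_1n^{-2}$ and $\epsilon=c_2h^s$, with small constants $c_1,c_2>0$. Let $U_j$, $j\in\mathbb Z$, be independent and uniform on $[0,1]$. Let $j(u)$ be the integer nearest to $u/h$. Put $\Lambda(y)=(1-|y|)_+$ and $q(u)=1/2+u/16$. Define
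$$
\eta(u)=1+1\{U_{j(u)}\le q(u)\},\qquad
z(u)=\frac{\sum_j(1-2U_j)\,\Lambda(u/h-j)}{\Lambda(u/h-j(u))}.
$$
The denominator is continuous and lies in $[1/2,1]$. So $|z|\le2$, and $z$ has Lipschitz constant $O(1/h)$. For $|u|\le4$,
$$
Ez(u)=0,\qquad E\{\eta(u)-1\}=q(u),\qquad E[z(u)\{\eta(u)-1\}]=q(u)\{1-q(u)\}.\tag{2}
$$
The values of $(\eta,z)$ at points that are pairwise at least $2h$ apart are independent. Put
$$
g(x)=\frac{q(\gamma^Tx)-q(\gamma'^Tx)}{q(\gamma'^Tx)\{1-q(\gamma'^Tx)\}},\qquad \omega(x)=1+g(x)\,z(\gamma'^Tx).
$$
On $B$, the function $g$ and its Lipschitz constant are $O(\epsilon)$. So $\omega=1+O(\epsilon)$, and its $s$-Hölder constant is $O(\epsilon h^{-s})=O(c_2)$. By (2),
$$
E\omega(x)=1,\qquad E[\omega(x)\{\eta(\gamma'^Tx)-1\}]=q(\gamma^Tx).\tag{3}
$$

*Submodel (a).* Let $X$ be uniform on $B$. Let $C=3$ with probability $\pi(X)$, and $C=1$ otherwise. Consider two priors, both with the random link $\eta$. Under the first, the direction is $\gamma$ and $\pi=1/2$. Under the second, it is $\gamma'$ and $\pi=\omega/2$.

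Assumptions (H1)–(H3) hold for large $L$. By the law of large numbers, $\int_{-1}^0(p-\bar p)\to(e^{-1}-e^{-2})/32$ in prior probability. So (H4) holds, for large $L$, with prior probability tending to one.

Given $X$, the law of $(Y,\delta)$ is a mixture of three fixed laws. They correspond to early censoring, to full follow-up with $\eta=1$, and to full follow-up with $\eta=2$. The weights are $1-\pi$, $\pi(2-\eta)$ and $\pi(\eta-1)$. By (3), their prior means agree under the two priors.

Call a sample *separated* if the values $\gamma^TX_i$ are pairwise at least $2h$ apart, and so are the values $\gamma'^TX_i$. On separated samples, the prior expectation of the likelihood factorizes over the observations. The two mixture laws therefore coincide on this set. Its complement has probability $O(n^2h)=O(c_1)$, which is at most $1/10$ for small $c_1$. So the mixtures are within $1/10$ in total variation. The testing argument above applies, with an $o(1)$ loss for the prior mass that violates (H4).

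*Submodel (b).* Take $C=3$. Use the density $f_0$ under the first prior and $f_0\omega/Z$ under the second, where $Z=\int f_0\omega$. The variable $Z-1$ is a sum of $O(1/h)$ independent centered terms, each of size $O(\epsilon h)$. Thus $n(Z-1)$ is sub-Gaussian with variance proxy $O(n^2\epsilon^2h)\to0$, and $E|Z^n-1|\to0$.

Omitting the normalization therefore changes the second mixture by $o(1)$ in $L^1$. After this omission, (3) shows that the two mixtures again coincide on separated samples. The conclusion follows as before. ∎

## B Proofs of statements (B.1) to (B.4)

**Proof of (B.1).** Condition on $\mathcal T$. Fix a member of the pair, a time $t$, a scale $h$ and a parity. Put $m=n\rho$. Let $e_j$ be the estimation error of $\widehat K_h$ or $\widehat H_h$, whichever is used, in part $j$ of the sample.

When $\widehat K_h$ is used, $n|A|\ge nh_*\rho=1/\rho$. So Lemma C.1 applies in both cases. For any fixed step function $g$ at scale $h$, it gives with high probability
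$$
|\langle g,e_j\rangle|\lesssim\log n\,\big(m^{-1/2}\|g\|+m^{-1}\|g\|_\infty\big).\tag{4}
$$
Applying (4) to the indicator of each interval gives
$$
\|e_j\|_\infty\lesssim\log n\,\{(mh)^{-1/2}+(mh)^{-1}\}.
$$
We also have $\|e_j\|\lesssim(mh)^{-1/2}\log n$. For $mh\ge1$ this follows from the last display. For $mh<1$ the statistic is $\widehat H_h\ge0$, and (4) with $g=1$ gives $\|e_j\|_1\lesssim1$. Then use $\|e_j\|^2\le\|e_j\|_1\|e_j\|_\infty$.

Write $\widehat D^{(j)}=D+Qe_j$. Here $Q$ is an orthogonal projection, $QD=D$, and $\|Qg\|_\infty\le2\|g\|_\infty$. Then
$$
\langle\widehat D^{(1)},\widehat D^{(2)}\rangle-\|D\|^2=\langle D,e_1\rangle+\langle D,e_2\rangle+\langle Qe_2,e_1\rangle .
$$
Apply (4) to each term, conditioning on the second part of the sample for the last one. Since $D$ is bounded and $h\ge n^{-2}$, the absolute value of the right side is
$$
\lesssim\log n\,\frac{\|D\|}{\sqrt m}+\log^2n\,\Big(\frac1{m\sqrt h}+\frac1{m^2h}\Big)\lesssim\alpha\|D\|+\alpha^2,\qquad \alpha=\frac{\log n}{\rho\,n^{1/2}h^{1/4}} .
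$$
Hence $\big|\langle\widehat D^{(1)},\widehat D^{(2)}\rangle_+^{1/2}-\|D\|\big|\lesssim\alpha$. Finally $h^{\sigma-1/4}n^{-1/2}\le r$, because $\sigma\le1/4$ and $h\ge n^{-2}$. A union bound completes the proof. ∎

**Two preliminaries for (B.2) and (B.3).** These statements concern population quantities, and we may prove them assuming $\gamma_0=\gamma$. To see this, apply to $X$ a rotation that sends $\gamma_0$ to $\gamma$ and is within $O(n^{-10})$ of the identity. The rotated law belongs to $\mathcal M(s,L)$.

Each cell corresponds to a convex subset of the interior of $B$, so a subject changes membership with probability $O(n^{-10})$. Each cell has area at least $n^{-3}$. Thus $H_A$, $\lambda_A$ and $K_A$ change by $O(n^{-7})$, which both statements absorb.

With $\gamma_0=\gamma$, the link is a function of $u$ alone. The design enters only through
$$
w_t^\Pi(\xi)=\int_{y\perp\Pi,\ |y|\le1}w_t(\xi+y)\,dy,
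$$
read as $w_t(\xi)$ when $d=2$. On $\{|\xi|\le3\}$ this function is bounded above, bounded away from zero, and $s$-Hölder.

Second, we need to control the roughness of $\eta S_t$ as well as that of $S_t$. We claim that
$$
a_1:=\sup_{t\le\tau}\big([S_t]+[\eta S_t]\big)\lesssim\rho^{-s/2}a+n^{-1}.\tag{5}
$$
Every derivative of $y\mapsto e^{-y\eta(u)}$ on $[0,1]$ is bounded uniformly in $u$. For a fixed integer $j$, a one-sided finite difference formula with step $\vartheta\le1/(2j)$ therefore gives
$$
\eta e^{-y\eta}=\vartheta^{-1}\sum_{i=0}^jc_i\,e^{-(y\pm i\vartheta)\eta}+O(\vartheta^j)
$$
in supremum norm. The $c_i$ are bounded, and the sign is chosen to keep the nodes in $[0,1]$. As $F$ is continuous, every node is a value of $F$. Take $\vartheta=\rho^{s/2}$, and take $j$ so large that $\vartheta^j\le1/n$. Applying the seminorm proves (5).

**Proof of (B.2).** Put $\Delta_h=E_h-E_{2h}$ for $h<b$, and $\Delta_b=E_b-\bar E$. These are mutually orthogonal projections, and $\|\Delta_hg\|\le h^{-\sigma}[g]$.

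*Step 1: covariances within strips.* In the coordinates $(u,u')$, every strip is a rectangle $J\times J'$. For a strip of $\gamma$, $|J|=h$ and $J'$ is a block. For a strip of $\gamma'$, $J$ is a block and $|J'|=h$.

Changing $u$ by $y$ at fixed $u'$ moves $\xi$ by $|y|/\epsilon$. So if $G(u)$ is the average of $w_t^\Pi$ over $u'\in J'$, then $|\Delta_{h'}G|\lesssim(h'/\epsilon)^s$ on $J$. Let $\operatorname{cov}_A$ denote covariance under the uniform law on $A$. For a bounded function $g(u)$, the orthogonal expansion on $J$ gives
$$
|\operatorname{cov}_{J\times J'}(w_t^\Pi,g)|=|\operatorname{cov}_J(G,g)|\lesssim\sum_{h'<|J|}(h'/\epsilon)^s\,\frac1{|J|}\int_J|\Delta_{h'}g| .
$$
For either member of the pair, form the step function whose values are these covariances over its strips of width $h$. By Jensen's inequality, its norm is
$$
\lesssim\sum_{h'<|J|}(h'/\epsilon)^s\,h'^{-\sigma}[g]\lesssim(|J|/\epsilon)^s|J|^{-\sigma}[g]\lesssim\rho^sh^{-\sigma}[g].\tag{6}
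$$
Here we used $s>\sigma$ and $h\le|J|\le2\rho\epsilon$.

*Step 2: scales $h\ge h_*$.* Write $D$ and $D'$ for the population contrasts of $\gamma$ and $\gamma'$. The average of $S_t$ over a strip of $\gamma$ is $E_hS_t$. Its average over a strip of $\gamma'$ is $\bar ES_t$, which $1-\bar E$ annihilates. Lemma C.2 and (6) give
$$
h^\sigma\|D-(E_h-\bar E)S_t\|\lesssim\rho^sa_1,\qquad h^\sigma\|D'\|\lesssim\rho^sa_1 .\tag{7}
$$

*Step 3: scales $n^{-2}\le h<h_*$.* For $u\in I_k$, now let $G(u)$ be the average of $w_t^\Pi$ over $u'\in I_k$. The shift $(u,u')\mapsto(u+y,u'+y)$ moves $\xi$ by at most $\sqrt2|y|$. It changes a fraction $O(|y|/b)$ of the range of integration. So, within a block,
$$
|G(u+y)-G(u)|\lesssim|y|^s+|y|/b .
$$
The same holds with $u$ and $u'$ exchanged. Moreover,
$$
h_*^{s+\sigma}\le r\rho^{18}\le r,\qquad h_*^{1+\sigma}/b\le2n^{-1/2-\sigma}\rho^{-4}\le2r ,
$$
where the last step uses $\rho^{-4}\le n^{1/10}$ and $\sigma\le1/4$. Therefore $h^\sigma(h^s+h/b)\lesssim r$.

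For $\gamma$, we have
$$
D=\Delta_h(GS_t)=(E_{2h}G)\,\Delta_hS_t+O(h^s+h/b),
$$
and $G$ is bounded away from zero. For a strip $A$ of $\gamma'$, $H_A$ equals $\bar ES_t$ times the average of $w_t^\Pi$ over $A$, plus $\operatorname{cov}_A(w^\Pi_t,S_t)$. The first term differs by $O(h^s+h/b)$ between adjacent strips of a block. The second is covered by (6). Hence
$$
h^\sigma\|\Delta_hS_t\|\lesssim h^\sigma\|D\|+r,\qquad h^\sigma\|D'\|\lesssim\rho^sa_1+r .\tag{8}
$$

*Step 4: summing over scales.* For $h<n^{-2}$, boundedness alone gives $h^\sigma\|\Delta_hS_t\|\lesssim r$. Combine this with (7) and (8), and sum a geometric series over scales. For $t\in\mathcal T$ this yields
$$
[S_t]\lesssim V(\gamma)+\rho^sa_1+r .
$$
By (H4), $\int_{-1}^1\eta\ge\int_{-1}^1(1-p)\gtrsim1$. With (H2) and (H3), this shows that the sub-density of $F(Y)$ on $\{\delta=1\}$ is bounded away from zero on $[0,1]$. So $F(\mathcal T)$ is $n^{-1/2}$-dense in $[0,1]$ with high probability.

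Since $[S_t-S_{t'}]\lesssim|F(t)-F(t')|$, we obtain $a\lesssim V(\gamma)+\rho^sa_1+r$. By (5), $\rho^sa_1\lesssim\rho^{s/2}a+1/n$, and the term $\rho^{s/2}a$ can be absorbed on the left. This proves the first bound in (B.2). The second follows from (5), (7) and (8). ∎

**Proof of (B.3).** Let $w$ be a real function on $\Pi$ with $s$-Hölder constant $O(1)$, and let $g(u)$ be bounded. We first show that
$$
\sum_A|A|\,|\operatorname{cov}_A(w,g)|\lesssim\rho^6[g],\tag{9}
$$
where the sum is over the squares that meet the unit disc.

Let $\bar w_A$ be the average of $w$ over $A$. For suitable signs, the left side of (9) equals $\int G(\xi)g(u)\,d\xi$, where $G=\sum_A\pm1\{\xi\in A\}(w-\bar w_A)$. The function $G$ is $O(\ell^s)$ and has mean zero on each square.

A shift by $y\gamma$, with $0<y\le\ell$, moves a set of area $O(y/\ell)$ across the edges of the squares. Since $s\le1/2$,
$$
\int|G(\xi+y\gamma)-G(\xi)|^2d\xi\lesssim y^{2s}+\ell^{2s}\,y/\ell\lesssim y^{2s}.
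$$
Let $\bar G(u)$ be the integral of $G$ along the line $\gamma^T\xi=u$. By the Cauchy–Schwarz inequality it satisfies the same bound. The variance of a function on an interval is half its mean squared increment there, so $\|\Delta_h\bar G\|\lesssim h^s$ whenever $2h\le\min(b,\ell)$.

Let $b_0$ be the largest power of two not exceeding $\rho n^{-1/2}$. Then $b_0\le\min(b,\ell)$ and $\ell/b_0\le2\rho^{-2}$. The even blocks tile $[-2,2)$, which contains the support of $\bar G$. So
$$
\Big|\int G\,(g-E_{b_0}g)\Big|\le\sum_{h<b_0}\|\Delta_h\bar G\|\,\|\Delta_hg\|\lesssim b_0^{s-\sigma}[g].
$$

Let $g_j$ be the successive values of $E_{b_0}g$. Any two adjacent dyadic intervals of length $b_0$ lie in a common block of one of the two parities. Therefore
$$
\sum_jb_0\,(g_{j+1}-g_j)^2\lesssim b_0^{-2\sigma}[g]^2,\qquad\text{and so}\qquad\sum_j|g_{j+1}-g_j|\lesssim b_0^{-1-\sigma}[g].
$$
Each line $u=jb_0$ crosses $O(1/\ell)$ squares. Since $G$ has mean zero on each square,
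$$
\Big|\int G\,E_{b_0}g\Big|\lesssim\ell^{s+2}\sum_A\operatorname{osc}_A(E_{b_0}g)\lesssim\ell^{s+1}b_0^{-1-\sigma}[g]\lesssim\ell^{s-\sigma}\rho^{-3}[g].
$$
As $\ell^{s-\sigma}\le\rho^9$, this proves (9).

With bars denoting averages over squares,
$$
\int(K-p)\psi=\sum_A|A|\,\bar\psi_A\,\{K_A(\tau)-\bar p_A\}-\sum_A|A|\operatorname{cov}_A(\psi,p).
$$
Bound the first sum by Lemma C.2 and (9) with $w=w_t^\Pi$. Bound the second by (9) with $w$ equal to the real and imaginary parts of $\psi$. The total is $O(\rho^6a_1)$, and (5) gives (B.3). ∎

**Proof of (B.4).** We work under the true law, without rotation. The squares satisfy $n|A|=\rho^{-2}$. Lemma C.1 with coefficients $\int_A\psi$ gives the first bound. For the second, let $\epsilon\le(n\rho)^{-1/2}=\rho^{1/2}\ell$.

*Step 1: linearization.* Let $M_A$ be the martingale in the proof of Lemma C.1. By identity (10) below,
$$
\int(\widehat p-K)\psi=-\frac1n\sum_A\bar\psi_AK_A(\tau)\int_0^\tau\frac{\widehat K_A(t-)}{K_A(t)\,\widehat H_A(t)}\,dM_A(t).
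$$
With high probability, $\widehat K_A-K_A$ and $\widehat H_A-H_A$ are $O(\rho\log n)$, uniformly in $A$ and $t\le\tau$. For $\widehat K_A$ this is the maximal inequality used in Lemma C.1. For $\widehat H_A$ it follows from Bernstein's inequality for the cell count and the Dvoretzky–Kiefer–Wolfowitz inequality within the cell.

Replace the integrand by $1/H_A(t)$. With high probability, the error equals a martingale whose predictable integrands are truncated at $O(\rho\log n/n)$. The same maximal inequality bounds it by $O(n^{-1/2}\rho\log^2n)=o(n^{-1/2})$.

What remains is $-(\mathbb P_n-P)\zeta$. Here $\mathbb P_n$ is the empirical measure of the first part of the sample, and $\zeta$ is the bounded, centered variable
$$
\zeta=\sum_A1_A\,\bar\psi_AK_A(\tau)\int_0^\tau\frac{dN-R\lambda_A\,dF}{H_A},\qquad N(t)=\delta1\{Y\le t\},\quad R(t)=1\{Y\ge t\}.
$$

*Step 2: removing the dependence on the squares.* Let $\tilde g$ denote the average of $g$ over each interval $[j\ell,(j+1)\ell)$. Put $\tilde\lambda_t=\widetilde{\eta S_t}/\tilde S_t$ and $U=\gamma_0^TX$. Define
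$$
\zeta^0=1\{|X-\xi|\le1\}\,\psi(\xi)\,\tilde S_\tau(U)\int_0^\tau\frac{dN(t)-R(t)\tilde\lambda_t(U)\,dF(t)}{w_t^\Pi(\xi)\,\tilde S_t(U)} .
$$
Almost surely, this variable does not depend on the sign chosen for $\gamma_0$.

Let $\xi_1$ be the coordinate along the member of the pair that orients the squares. On $B$, we have $|\gamma_0^Tx-\xi_1|\lesssim\rho^{1/2}\ell$. Fix the other coordinates and let $\xi_1$ run through $[j\ell,(j+1)\ell)$. Then $\gamma_0^Tx$ runs linearly through an interval whose endpoints are within $O(\rho^{1/2}\ell)$ of $j\ell$ and $(j+1)\ell$. Also $w_t$ changes by $O(\ell^s)=O(\rho^{1/2})$ when $\xi$ moves within a square. So, for a square $A$ in column $j$ and any $\xi\in A$,
$$
H_A(t)=w_t^\Pi(\xi)\,\tilde S_t(j\ell)+O(\rho^{1/2}),\qquad\lambda_A(t)=\tilde\lambda_t(j\ell)+O(\rho^{1/2}).
$$
Integrating the second relation gives $K_A(\tau)=\tilde S_\tau(j\ell)+O(\rho^{1/2})$.

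The probability that $X\in B$ and that $U$ and $\xi_1$ lie in different intervals is $O(\rho^{1/2})$. Hence $P|\zeta-\zeta^0|^2\lesssim\rho^{1/2}$. By Bernstein's inequality and a union bound, $(\mathbb P_n-P)(\zeta-\zeta^0)=o(n^{-1/2})$ with high probability, for all these pairs and all $k\le n$.

*Step 3: a maximal inequality.* For fixed $k$, the variable $\zeta^0$ depends on the pair only through the parameters $(\Pi,v,\theta)$ of (1). These range over a compact manifold of fixed dimension. Moving them by at most $y$ changes $\zeta^0$ by $O(y^s)$, except on a shell of probability $O(y)$ where the indicator may change. This holds uniformly in $k$.

The class of all such $\zeta^0$ is therefore uniformly bounded, and its $L^2(P)$ bracketing numbers are polynomial in the inverse bracket size. The bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2) bounds the expected supremum of the empirical process by a multiple of the bracketing integral. So
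$$
W_n=\sum_{k=0}^n(1+k)^{-2}\sup_{\Pi,v,\theta}\sqrt n\,\big|(\mathbb P_n-P)\zeta^0\big|
$$
satisfies $EW_n\lesssim1$. This proves the second bound. ∎

## C Technical lemmas

**Lemma C.1.** *Consider polynomially many disjoint sets $A\subset\Pi\cap\{|\xi|\le3\}$ of common area $\nu$, fixed coefficients $c_A$, and $t\le\tau$. With high probability,*
$$
\Big|\sum_Ac_A\{\widehat H_A(t)-H_A(t)\}\Big|\lesssim\log n\,\Big\{\frac{(\sum_A|c_A|^2)^{1/2}}{\sqrt{n\nu}}+\frac{\max_A|c_A|}{n\nu}\Big\}.
$$
*If $n\nu\ge1/\rho$, the same bound holds for $\widehat K_A-K_A$, uniformly in $t\le\tau$.*

*Proof.* We may take the coefficients real. The first claim is Bernstein's inequality, since $E1_A\lesssim\nu$.

Let $N_A$ count the failures in $A$, and let $R_A=n\nu\widehat H_A$ be the number at risk. Use the filtration generated by the cell labels and the observed histories, without the exact covariates. In it, the processes $M_A=N_A-\int R_A\lambda_A\,dF$ are martingales with no common jumps.

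By (H2) and (H3), $ER_A(\tau)\gtrsim n\nu\ge1/\rho$. So $R_A(\tau)\ge c\,n\nu$ for every $A$ with high probability, for some $c>0$. On this event, the Duhamel identity (Fleming and Harrington, 1991, Theorem 3.2.3) gives
$$
\widehat K_A(t)-K_A(t)=-K_A(t)\int_0^t\frac{\widehat K_A(y-)}{K_A(y)}\,\frac{dM_A(y)}{R_A(y)} .\tag{10}
$$
Insert the predictable factor $1\{R_A\ge c\,n\nu\}$ in the integral and call the result $m_A(t)$. Since $e^{-L}\le K_A\le1$ and $\lambda_A\le L$, any combination $\sum_Ac'_Am_A$ with fixed $|c'_A|\le|c_A|$ is a martingale with jumps $O\{\max|c_A|/(n\nu)\}$ and predictable variation $O\{\sum c_A^2/(n\nu)\}$.

A martingale started at zero, with jumps at most $\beta$ and predictable variation at most $\varsigma^2$, has absolute supremum at least $x$ with probability at most $2\exp[-x^2/\{2(\varsigma^2+\beta x)\}]$ (van de Geer, 1995, Lemma 2.1). Taking $c'_A=c_AK_A(t_0)$ gives the stated bound for $\sup_t|\sum_Ac_AK_A(t_0)m_A(t)|$, for each fixed $t_0$.

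Finally, let $F(t_0)$ run over a sufficiently fine grid of polynomial size. Each $K_A$ is Lipschitz as a function of $F$, and each $m_A$ is bounded on the above event by (10). This gives uniformity in $t$. ∎

**Lemma C.2.** *Suppose that $\gamma_0\in\Pi$, and let $A\subset\Pi\cap\{|\xi|\le3\}$ have positive area. Let $\bar S_A(t)$ be the average of $S_t(\gamma_0^T\xi)$ over $A$. Then*
$$
\sup_{t\le\tau}|K_A(t)-\bar S_A(t)|\lesssim\int_0^\tau\big\{|\operatorname{cov}_A(w_t^\Pi,S_t)|+|\operatorname{cov}_A(w_t^\Pi,\eta S_t)|\big\}\,dF(t).
$$

*Proof.* Let bars denote averages over $A$, and write $w=w_t^\Pi$ and $S=S_t$. With respect to $dF$, the survival function $\bar S_A$ has hazard $\overline{\eta S}/\bar S$. The survival function $K_A$ has hazard
$$
\lambda_A=\frac{\bar w\,\overline{\eta S}+\operatorname{cov}_A(w,\eta S)}{\bar w\,\bar S+\operatorname{cov}_A(w,S)} .
$$
The denominator equals $\overline{wS}$, which is bounded away from zero, and $\overline{\eta S}/\bar S\le L$. So the two hazards differ by at most a constant times the integrand in the statement. Integrate, and use that $e^{-x}$ is Lipschitz on $[0,\infty)$. ∎

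**Lemma C.3.** *There are $\kappa>0$ and an integer $k_0$, depending only on $L$, such that every measurable $p:[-1,1]\to[0,1]$ satisfying (H4) has*
$$
\max_{0\le k\le k_0}(1+k)^{-4}\Big|\int p(u)\,\{\bar\chi(u)e^{iku}\}'\,du\Big|\ge\kappa .
$$

*Proof.* Otherwise there is a sequence $p_j$ satisfying (H4) along which each of these integrals tends to zero. Take a weak-$*$ convergent subsequence in $L^\infty[-1,1]$, with limit $p$. The primitives converge uniformly, so $p$ satisfies (H4). Moreover $\int p\,(\bar\chi e^{iku})'=0$ for all $k\ge0$, and by conjugation for all integers $k$.

The function $\bar\chi$ is smooth and positive on $(-1,1)$. For $\varphi\in C_c^\infty(-1,1)$, the Fourier series of $\varphi/\bar\chi$ on $[-\pi,\pi]$ therefore converges in $C^1$. It follows that $\int p\,\varphi'=0$. So $p$ is almost everywhere constant, which contradicts (H4). ∎
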